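# On the optimum MAOR method with row-dependent real parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified accelerated overrelaxation (MAOR) method is studied when its two real parameters may vary from row to row. We prove that, after a suitable ordering of the unknowns, the optimum spectral radius is zero for every nonsingular M-matrix, and for almost every real matrix with a given zero pattern and nonzero diagonal. For an irreducible two-cyclic Stieltjes matrix in red–black form, every real characteristic polynomial not vanishing at 1 can be attained if and only if the red equations outnumber the black ones by at most one. For the five-point model problem, bounded parameters already improve the rate of optimum SOR by an arbitrary factor. For every positive integer $\sigma$ and all sufficiently small mesh sizes $h$, the $k$th power of the iteration matrix has norm at most $h^{-6}(1-\sigma h)^k$, with parameters that are constant outside a number of rows independent of $h$. By contrast, row-dependent real SOR factors do not improve Young's spectral radius in the worst case over two-cyclic Stieltjes matrices.

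*Keywords:* MAOR method; SOR method; Optimum parameter; M-matrix; Inverse eigenvalue problem

*AMS classification:* 65F10, 15A29

## 1. Introduction

We are concerned with the iterative solution of

$$Ax=f, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is nonsingular and has nonzero diagonal entries. An important case is the two-cyclic form

$$A=\begin{pmatrix}D_1&-H\\-K&D_2\end{pmatrix}, \tag{1.2}$$

with diagonal blocks $D_1,D_2$ that are diagonal matrices of orders $n_1,n_2\ge1$. The first $n_1$ equations are called red and the others black.

Let $A$ have the form (1.2), with real Jacobi eigenvalues and Jacobi spectral radius $\bar\mu<1$. Young [17] showed that the optimum SOR spectral radius is $\omega_b(\bar\mu)-1$, where

$$\omega_b(\mu)=\frac{2}{1+\sqrt{1-\mu^2}}.$$

The MSOR method uses one relaxation factor for each colour, and the MAOR method of Hadjidimos, Psimarni and Yeyios [7] adds an acceleration parameter. Song [12, Theorem 4.2] proved that this parameter brings no gain: the optimum MAOR and MSOR spectral radii coincide. Both equal Young's value when the Jacobi matrix is singular.

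It remains to ask what can be gained when the parameters depend on the row. Such relaxation factors were used by James [10] and Ehrlich [4], among others. Ishiwata and Muroya [8, 9] obtained spectral radius zero with them for tridiagonal and Hessenberg matrices, using the pivots of Gaussian elimination. With *complex* factors, Friedland's theorem [6] gives any spectrum when all principal minors of $A$ are nonzero. We know of no corresponding result for real parameters and general sparse matrices, even for the five-point Laplacian.

This paper shows that the acceleration parameter becomes decisive once it depends on the row.

- After a symmetric permutation, the MAOR iteration matrix can be made nilpotent with positive parameters for every nonsingular M-matrix. With real parameters the same holds for almost every real matrix of any given pattern containing the diagonal (Theorem 4.1).
- For an irreducible Stieltjes matrix (1.2), every real characteristic polynomial not vanishing at 1 can be attained exactly when $n_1\le n_2+1$ (Theorem 3.3).
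- Without the acceleration parameters, the worst-case optimum over two-cyclic Stieltjes matrices is still $\omega_b(\bar\mu)-1$ (Theorem 4.2).
- For the model problem on sufficiently fine grids, bounded parameters improve Young's rate by any prescribed factor, with at most polynomial transient growth (Theorem 5.1).

These are existence results. The parameters of Section 3 cost more to find than the solution of (1.1), and the grids required in Section 5 may be extremely fine.

Section 3 combines the graded row scaling of Fisher and Fuller [5] with the idea behind the nilpotent-Jacobian method [3] and Wang's real pole placement theorem [15]. Section 5 uses successive loop closing as in [14], an interlacing device related to [16], and the logarithmic scaling of planar point interactions [1].

We use the following terminology. The *graph* of $A$ has an edge $i\to j$ when $i\ne j$ and $a_{ij}\neq0$. The pattern of $A$ is *symmetric* if every edge occurs in both directions.

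**Definition 1.1.** A matrix $cI-B$ with $B\ge0$ entrywise is an *$M_0$-matrix* if $c\ge\rho(B)$, and an *M-matrix* if $c>\rho(B)$. A symmetric M-matrix is a *Stieltjes matrix*.

An M-matrix has positive principal minors and a nonnegative inverse, which is positive in the irreducible case. Every proper principal submatrix of an irreducible $M_0$-matrix is an M-matrix. See [2, Ch. 6] and [13].

## 2. MAOR method

Write $A=D-C_L-C_U$, where $D$ is diagonal and $C_L$, $C_U$ are strictly lower and strictly upper triangular. Let $\Omega=\operatorname{diag}(\omega_i)$ and $\Gamma=\operatorname{diag}(\gamma_i)$ be real, with all $\omega_i\ne0$. The MAOR method is

$$x^{k+1}=\mathscr L_{\Omega,\Gamma}x^k+(D-\Gamma C_L)^{-1}\Omega f,$$

$$\mathscr L_{\Omega,\Gamma}=(D-\Gamma C_L)^{-1}\left[(I-\Omega)D+(\Omega-\Gamma)C_L+\Omega C_U\right].$$

In [12] both parameter matrices are constant on each colour. The choice $\Gamma=\Omega$ gives SOR with row-dependent factors. If row $i$ of $C_L$ is zero, then $\gamma_i$ has no effect.

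Put

$$\Theta=\Omega^{-1}\Gamma,\qquad M=\Omega^{-1}D-\Theta C_L.$$

Then $\mathscr L_{\Omega,\Gamma}=I-M^{-1}A$, so that

$$\lambda I-\mathscr L_{\Omega,\Gamma}=M^{-1}(A+sM),\qquad \lambda=1+s. \tag{2.1}$$

In particular, 1 is never an eigenvalue.

**Definition 2.1.** The matrix $A$ is *assignable* if every real monic polynomial $p$ of degree $n$ with $p(1)\ne0$ is the characteristic polynomial of $\mathscr L_{\Omega,\Gamma}$ for some real $\Omega,\Gamma$. It is *positively assignable* if, in addition, all $\omega_i,\gamma_i$ can be taken positive whenever $p(1)>0$.

## 3. Assignment of the spectrum

### 3.1. A sufficient condition

For $y\in\mathbb R^n$ and $S\subseteq\{1,\dots,n\}$, let $A_S(y)$ be obtained from $A$ by replacing the rows indexed by $S$ with those of $\operatorname{diag}(y)-C_L$. Write $\Delta_S=\det A_S(y)$. Superscripts indicate deleted rows and columns, so that $\Delta_S^i$ and $\Delta_S^{rb}$ are principal minors of $A_S(y)$. These quantities depend only on the $y_i$ with $i\in S$. An empty determinant equals 1.

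Consider an ordered partition $I_1,\dots,I_q$ of $\{1,\dots,n\}$ in which each part is either a single index or a pair $\{r,b\}$ such that row $r$ of $C_L$ is zero. We construct a point $y^0$ recursively. Let $S=I_1\cup\dots\cup I_{j-1}$, and suppose that $y_i=y_i^0$ has been fixed for $i\in S$.

(i) If $I_j=\{i\}$, then $\Delta_{S\cup i}$ is affine in $y_i$ with slope $\Delta_S^i$. We require $\Delta_S^i\neq0$, and let $y_i^0$ be the zero of this function.

(ii) If $I_j=\{r,b\}$, then $\Delta^r_{S\cup b}$ is affine in $y_b$ with slope $\Delta_S^{rb}$. We require $\Delta_S^{rb}\ne0$, and let $y_b^0$ be the zero of this function. We then require $\Delta_S^r\neq0$ and $\Delta_{S\cup b}\ne0$, and put $y_r^0=-\Delta_{S\cup b}/\Delta_S^r$.

The partition is called *admissible* for $A$ if all these requirements are met.

**Lemma 3.1.** *If $A$ has an admissible partition, then $A$ is assignable. If, moreover, $A$ is an M-matrix and all but one of the $y_i^0$ are positive, then $A$ is positively assignable.*

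**Proof.** Put $S_j=I_1\cup\dots\cup I_j$, and let $j(i)$ be the number of the part containing $i$. We look for $M$ in the form

$$M=t\operatorname{diag}\big(\varepsilon^{j(i)}\big)\,(\operatorname{diag}(y)-C_L),\qquad t,\varepsilon>0.$$

Since the determinant is linear in each row,

$$\det(A+sM)=\sum_S(st)^{|S|}\varepsilon^{w(S)}\Delta_S(y),\qquad w(S)=\sum_{i\in S}j(i).$$

Let $|S_{j-1}|<k\le|S_j|$. Among the sets of size $k$, the weight $w(S)$ takes its least value $w_k$ exactly when $S_{j-1}\subset S\subseteq S_j$. Hence the coefficient of $s^k$ is

$$t^k\varepsilon^{w_k}\big[\Phi_k(y)+\varepsilon\Psi_k(y,\varepsilon)\big],\qquad 
\Phi_k=\sum_{\substack{S_{j-1}\subset S\subseteq S_j\\|S|=k}}\Delta_S, \tag{3.1}$$

where $\Psi_k$ is a polynomial.

The components of $\Phi$ belonging to $I_j$ involve only variables indexed by $S_j$. Its Jacobian is therefore block triangular. With $S=S_{j-1}$, a part $\{i\}$ contributes the component $\Delta_{S\cup i}$ and the diagonal block $\Delta_S^i$. A part $\{r,b\}$ contributes the components

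$$y_r\Delta_S^r+\Delta_{S\cup b},\qquad y_r\Delta^r_{S\cup b},$$

whose Jacobian with respect to $(y_r,y_b)$ at $y^0$ is

$$\begin{pmatrix}\Delta_S^r&*\\0&y_r^0\Delta_S^{rb}\end{pmatrix}.$$

Thus $\Phi(y^0)=0$ and $\Phi'(y^0)$ is nonsingular. By the implicit function theorem there is $\delta>0$ such that

$$\Phi(y)+\varepsilon\Psi(y,\varepsilon)=v \tag{3.2}$$

has a real solution $y$ in a prescribed neighbourhood of $y^0$ whenever $|\varepsilon|<\delta$ and $\|v\|<\delta$. Fix $\varepsilon\in(0,\delta)$.

Given $p$, write

$$\det A\;\frac{p(1+s)}{p(1)}=\det A+\sum_{k=1}^n\alpha_ks^k.$$

For large $t$, the vector with entries $v_k=\alpha_kt^{-k}\varepsilon^{-w_k}$ satisfies $\|v\|<\delta$. By (3.1), the solution of (3.2) then gives

$$\det(A+sM)=\det A\;\frac{p(1+s)}{p(1)}.$$

In particular $\det M=\det A/p(1)\ne0$, so that no $y_i$ vanishes. The matrix $M$ belongs to the parameters

$$\gamma_i=a_{ii}/y_i,\qquad \omega_i=\gamma_i/(t\varepsilon^{j(i)}),$$

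and (2.1) shows that the characteristic polynomial is $p$.

Under the additional hypotheses we can keep $n-1$ of the $y_i$ positive. If $p(1)>0$, then $\det M>0$, and the remaining one is positive too. ∎

### 3.2. M-matrices

**Theorem 3.1.** *Let $A$ be an irreducible M-matrix in which every row except the first has a nonzero entry to the left of the diagonal. Then $A$ has an admissible partition and is positively assignable.*

**Proof.** By irreducibility we can list the indices as $\pi_1=1,\pi_2,\dots,\pi_n$ so that each $\pi_k$ with $k>1$ is the end of an edge starting at an earlier member of the list. We use the partition $\{\pi_n\},\dots,\{\pi_1\}$. Put

$$u=A^{-1}e_{\pi_n}>0,\qquad y_i^0=(C_Lu)_i/u_i.$$

Then $y_1^0=0$, and $y_i^0>0$ for $i>1$. Moreover, $A_S(y^0)u=0$ whenever $\pi_n\in S$. Hence $y^0$ is the point produced by (i), provided that

$$\Delta_S^i(y^0)\ne0\qquad\text{for } i=\pi_k,\quad S=\{\pi_{k+1},\dots,\pi_n\}.$$

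For $k=n$ this is a principal minor of $A$. Let $k<n$, and put $Q=A_S(y^0)$. In the graph of $Q$, every vertex other than 1 has an edge to a smaller index. There is also a path from 1 to $i$, since rows $\pi_1,\dots,\pi_{k-1}$ are those of $A$. So $i$ can be reached from every vertex.

Suppose that $\Delta_S^i=0$. Then there is a real $w\ne0$ with $w_i=0$ and $(Qw)_j=0$ for $j\ne i$. We may assume that $\max_jw_j/u_j>0$. Since $Qu=0$ and the off-diagonal entries of $Q$ are nonpositive,

$$\sum_{l\neq j}|q_{jl}|\,u_l\left(\frac{w_j}{u_j}-\frac{w_l}{u_l}\right)=0,\qquad j\ne i.$$

The maximum therefore propagates along the edges until it reaches $i$. This contradicts $w_i=0$. Lemma 3.1 completes the proof. ∎

### 3.3. Two-cyclic matrices

In (1.2) every red row of $C_L$ is zero, so Theorem 3.1 does not apply when $n_1>1$. Step (ii) lets a black row supply the parameter that a red row lacks.

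**Lemma 3.2.** *Let $Q$ be an irreducible $M_0$-matrix of order at least 2, and let $Q(y)$ result from replacing its $(b,b)$ entry by $y$. Then $\det Q(y)$ is a strictly increasing affine function of $y$. Its zero $y^*$ is positive, and $Q(y^*)$ is an irreducible $M_0$-matrix.*

**Proof.** The submatrix $Q^b$ obtained by deleting row and column $b$ is an M-matrix, and the slope is $\det Q^b>0$. Since $(Q^b)^{-1}\ge0$, the matrix $Q(y^*)$ has a nonnegative null vector with $b$th entry 1. For large $c$, this is an eigenvector of the irreducible nonnegative matrix $cI-Q(y^*)$ with eigenvalue $c$. By the Perron–Frobenius theorem, $c$ is the spectral radius. So $Q(y^*)$ is an irreducible $M_0$-matrix, and its proper principal minor $y^*$ is positive. ∎

**Theorem 3.2.** *Let $A$ be an irreducible M-matrix of the form (1.2) with symmetric pattern, and let $n_1\le n_2+1$. Then $A$ has an admissible partition and is positively assignable.*

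**Proof.** We first list the red vertices as $r_1,\dots,r_{n_1}$. Let $B_k$ denote the set of neighbours of $r_1,\dots,r_k$, and put $W_k=\{r_1,\dots,r_k\}\cup B_k$.

Choose $r_1$ arbitrarily. As long as $B_k$ does not contain all black vertices, connectedness provides a red vertex with one neighbour in $B_k$ and one outside it, and we take this vertex as $r_{k+1}$. The remaining red vertices are listed in any order. Then each $W_k$ is connected and $|B_k|\ge\min(k,n_2)$. Since $n_1-1\le n_2$, we can choose distinct vertices $b_k\in B_k$ for $1\le k\le n_1-1$.

The partition consists of the other black vertices, taken singly, followed by

$$\{r_{n_1},b_{n_1-1}\},\ \dots,\ \{r_2,b_1\},\ \{r_1\}.$$

We prove by induction that the following holds whenever the red vertices outside $S$ are $r_1,\dots,r_k$, with $k\ge1$:

(∗) All $y_i^0$ with $i\in S$ are positive, and the principal submatrix $Q$ of $A_S(y^0)$ on $W_k$ is an irreducible $M_0$-matrix.

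This is true for $S=\emptyset$. Replacing a black row changes only its diagonal entry, while a replaced red row consists of its diagonal entry alone. By the symmetry of the pattern, black vertices outside $B_k$ are not coupled to $W_k$ in either direction. Hence, under (∗), the minors in (i) and (ii) are positive multiples of the corresponding minors of $Q$, with the entry $(b,b)$ replaced where appropriate.

For a single black vertex we have $k=n_1$. Lemma 3.2 shows that step (i) is possible and preserves (∗).

Now consider the pair $r=r_k$, $b=b_{k-1}$. The minors $\Delta_S^r$ and $\Delta_S^{rb}$ are positive. The matrix $Q^r$ is the direct sum of an irreducible M-matrix on $W_{k-1}$ and a positive diagonal matrix, and $b\in W_{k-1}$. By Lemma 3.2, $y_b^0$ is positive and the new submatrix on $W_{k-1}$ is an irreducible $M_0$-matrix.

It remains to show that $y_r^0>0$. Let $y^*$ be the zero of $\det Q(y)$. By Lemma 3.2,

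$$\det Q(y^*)^r>0=\det Q(y_b^0)^r.$$

Both $\det Q(y)^r$ and $\det Q(y)$ increase strictly with $y$. Therefore $y_b^0<y^*$ and $\det Q(y_b^0)<0$. This gives $\Delta_{S\cup b}<0$ and $y_r^0>0$, so step (ii) is possible and preserves (∗).

In the last step, (∗) gives $\Delta_S^{r_1}>0$. Now apply Lemma 3.1. ∎

For symmetric matrices the condition on the colour classes is sharp.

**Theorem 3.3.** *An irreducible Stieltjes matrix of the form (1.2) is assignable if and only if $n_1\le n_2+1$.*

**Proof.** Sufficiency follows from Theorem 3.2. Conversely, let $A$ be assignable. The eigenvalues of $MA^{-1}$ are the numbers $1/(1-\lambda)$, where $\lambda$ runs over the spectrum of $\mathscr L_{\Omega,\Gamma}$. So we can arrange that $MA^{-1}$ has $m=\lfloor n/2\rfloor$ distinct eigenvalues $\nu_1,\dots,\nu_m$ in the open upper half-plane.

We may take $\gamma_i=0$ in the red rows. Then $\Theta C_U=0$, and $M=Z+\Theta A$ with $Z$ real and diagonal. After a small perturbation, which preserves the stated property of the eigenvalues, $Z$ is nonsingular. The eigenvectors satisfy

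$$Qw_j=\nu_jZ^{-1}w_j,\qquad Q=A^{-1}+Z^{-1}\Theta=Q^T.$$

Hence

$$w_i^*Qw_j=\nu_jw_i^*Z^{-1}w_j=\bar\nu_iw_i^*Z^{-1}w_j.$$

As $\nu_j\ne\bar\nu_i$, the Hermitian form $Q$ vanishes on the $m$-dimensional span of the $w_j$. But it is positive definite on the $n_1$-dimensional space of vectors supported on the red indices. Thus $m\le n_2$, that is, $n_1\le n_2+1$. ∎

**Remark 3.1.** The symmetry of the pattern cannot be dropped from Theorem 3.2. Let $A=I-\theta P$, where $0<\theta<1$ and $P$ is the matrix of a directed cycle of length 6 in red–black order. Then

$$\det(A+sM)=\prod_{i=1}^6(1+s/\omega_i)-\theta^6\prod_{i=4}^6(1+s\gamma_i/\omega_i).$$

Nilpotency would make this equal to $(1-\theta^6)(1+s)^6$. The ratios of the three leading coefficients would give $\sum\omega_i=\sum\omega_i^2=6$, so that all $\omega_i=1$. This contradicts the value of the leading coefficient.

### 3.4. Matrices without sign conditions

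**Theorem 3.4.** *Let $\mathcal A$ be an affine space of real $n\times n$ matrices. Suppose that either*

(a) *$\mathcal A$ contains a matrix $A_0$ satisfying the hypotheses of Theorem 3.1; or*

(b) *all members of $\mathcal A$ have the block pattern (1.2), and $\mathcal A$ contains a matrix $A_0$ satisfying the hypotheses of Theorem 3.2.*

*Then every member of $\mathcal A$ outside a proper algebraic subset is assignable.*

**Proof.** Apply the partition constructed for $A_0$ to a variable member of $\mathcal A$. By induction, the $y_i^0$ and the minors tested in (i) and (ii) are rational functions on $\mathcal A$ that are regular at $A_0$. These minors, the diagonal entries and the determinant are all nonzero at $A_0$. They are therefore defined and nonzero outside a proper algebraic subset, where Lemma 3.1 applies. ∎

**Remark 3.2.** The five-point Dirichlet Laplacian $A_0$ on a rectangle satisfies Theorem 3.1 in the natural ordering and Theorem 3.2 in either red–black ordering. So in each of these orderings, the Helmholtz matrix $A_0-\kappa I$ is assignable for all but finitely many real $\kappa$, including indefinite cases.

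## 4. Optimum spectral radii

**Theorem 4.1.** *For every zero pattern that allows all diagonal entries to be nonzero, there is a symmetric permutation after which the following statements hold.*

(a) *For every M-matrix with exactly this pattern, there are positive $\omega_i,\gamma_i$ such that $\mathscr L_{\Omega,\Gamma}^{\,n}=0$.*

(b) *For almost every real matrix with this pattern, there are real $\omega_i,\gamma_i$ such that $\mathscr L_{\Omega,\Gamma}^{\,n}=0$. If the pattern is symmetric, this also holds for almost every symmetric matrix with this pattern.*

*For an irreducible, symmetric, two-cyclic pattern, one may use the form (1.2) with a smallest colour class first.*

**Proof.** In each strongly connected component of the graph choose a vertex, and number the component by increasing length of the shortest path to that vertex. For an M-matrix, the principal submatrix on each component then satisfies Theorem 3.1.

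Every off-diagonal zero of $A$ is a zero of $A+sM$. Hence $\det(A+sM)$ is the product of the corresponding determinants for the components. Assigning a power of $\lambda$ to each component proves (a).

Each pattern is that of an M-matrix, which can be chosen symmetric if the pattern is symmetric. So (b) follows in the same way from Theorem 3.4(a). The last statement follows from Theorems 3.2 and 3.4(b). ∎

The acceleration parameters are essential here.

**Theorem 4.2.** (a) *Let $A=I-J$ be symmetric positive definite of the form (1.2), with unit diagonal. Let $\mathbf 1$ be the vector of ones, and suppose that $\mu_0=\mathbf 1^TJ\mathbf 1/n>0$. Then, for every real nonsingular diagonal $\Omega$,*

$$1+\rho(\mathscr L_{\Omega,\Omega})\ge\omega_b(\mu_0)(\det A)^{1/n}.$$

(b) *For $0<\bar\mu<1$,*

$$\sup_A\ \inf_\Omega\ \rho(\mathscr L_{\Omega,\Omega})=\omega_b(\bar\mu)-1,$$

*where $\Omega$ is real and $A$ runs over the Stieltjes matrices (1.2) of all orders with Jacobi spectral radius $\bar\mu$.*

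**Proof.** Write $\rho=\rho(\mathscr L_{\Omega,\Omega})$, $\omega_0=\omega_b(\mu_0)$ and $\zeta_0=\sqrt{\omega_0-1}$. Since $\det A\le1$, we may assume in (a) that $\rho<\zeta_0^2$.

For $\lambda=\zeta^2$ with $\zeta>0$, the matrix $A+sM$ is diagonally similar to

$$Q(\zeta)=I+(\zeta^2-1)\Omega^{-1}-\zeta J.$$

This symmetric matrix is nonsingular for $\zeta\ge\zeta_0$, and $Q(1)=A$. Hence it is positive definite for all $\zeta\ge\zeta_0$. Letting $\zeta\to\infty$ shows that all $\omega_i>0$.

Because $1-\zeta_0\mu_0=(1-\zeta_0^2)/\omega_0$, the inequality $\mathbf 1^TQ(\zeta_0)\mathbf 1>0$ reads $n^{-1}\sum\omega_i^{-1}<\omega_0^{-1}$. The inequality of the arithmetic and geometric means now gives

$$(1+\rho)^n\ge\det(I-\mathscr L_{\Omega,\Omega})=\det A\prod_i\omega_i>\omega_0^n\det A.$$

The upper bound in (b) is Young's theorem. For the lower bound take

$$n_1=n_2=m,\qquad D=I,\qquad H=K=\frac{\bar\mu}{m}\mathbf 1\mathbf 1^T. \tag{4.1}$$

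Then $\mu_0=\bar\mu$ and $\det A=1-\bar\mu^2$. Apply (a) and let $m\to\infty$. ∎

**Remark 4.1.** For the matrices (4.1), a nilpotent MAOR method differs from Gauss–Seidel in one row only. Take $\omega_i=\gamma_i=1$ for $i<n$, and

$$\omega_n=\frac1{1-\bar\mu^2},\qquad\gamma_n=1+m(\omega_n-1).$$

Eliminating the red unknowns gives $\det(A+sM)=(1-\bar\mu^2)\lambda^n$.

## 5. Bounded parameter factors for the model problem

Theorem 4.1 controls neither the size of the parameters nor the growth of the error before termination. We now control both for the model problem.

Let $A=I-J$ be the five-point Dirichlet Laplacian on the unit square with mesh size $h=1/N$, scaled to unit diagonal and written in the form (1.2). Then $K=H^T$. The eigenvalues of $J$ are

$$\mu_k=\tfrac12(\cos\pi hk_1+\cos\pi hk_2),\qquad 1\le k_1,k_2<N.$$

Orthonormal eigenvectors are given by the grid values of $h\phi_k$, where $\phi_k(x,y)=2\sin\pi k_1x\,\sin\pi k_2y$. The optimum spectral radius for parameters constant on each colour is $1-2\pi h+O(h^2)$, by [12, Theorem 4.2].

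Fix a positive integer $\sigma$, and put $\Pi=\{z:\operatorname{Re}z\ge-\sigma\}$. We first give two lemmas.

**Lemma 5.1.** *Let $g$ be a symmetric $q\times q$ matrix function, meromorphic near $\Pi$ and real on the real axis, with $g(z)=o(z)$ as $z\to\infty$ in $\Pi$. Suppose that its poles $\zeta$ in $\Pi$ are finite in number, simple, lie in $(-\sigma,0)$ and have positive semidefinite residues. Then there is a diagonal matrix function $Z$, each diagonal entry of which has the form*

$$z+a_0+\frac{a_1}{z}+\sum_{j=2}^{m}\frac{a_jz}{z+p_j},\qquad a_j\in\mathbb R,\quad a_1>0,\quad 0<p_j\ne\sigma, \tag{5.1}$$

*with its own $m\ge1$ and its own coefficients, such that*

$$\chi(z)=\det(Z-g)\prod_{\text{entries}}\Big(z\prod_{j=2}^m(z+p_j)\Big)\prod_\zeta(z-\zeta)^{\operatorname{rank}\operatorname{Res}_\zeta g}$$

*is holomorphic and has no zeros on $\Pi$.*

**Proof.** Let $q=1$, and put $w=1/(z+\sigma+1)$. Let $Q$ be the monic polynomial whose roots, all simple, are 0, the poles $\zeta$, and one point between each two consecutive poles. Then $Q'(0)>0$ and all $Q'(\zeta)<0$. By interpolation there is a real polynomial $\psi$ with $\psi(0)=0$ such that

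$$\Psi(z)=Q(z)\,w^{1+\deg Q}e^{\psi(w)}$$

satisfies $\Psi'(\zeta)=-1/\operatorname{Res}_\zeta g$ at every pole. Note that $\Psi(z)\sim1/z$ at infinity.

The function $1/\Psi+g$ is regular at the points $\zeta$. It has simple poles at the other roots of $Q$, with positive residue at 0. Subtracting $z$ and these principal parts leaves a function $\varphi$ that is holomorphic on $\Pi$ and is $o(z)$.

The map $z\mapsto w$ takes $\Pi\cup\{\infty\}$ onto a closed disc. On this disc $w\varphi$ is continuous, holomorphic inside, and zero at $w=0$. It is therefore a uniform limit of real polynomials in $w$ without constant term. In addition, $w^j$ is the uniform limit on $\Pi$ of $\prod_{i=1}^j(z+\sigma+1+i\delta)^{-1}$ as $\delta\downarrow0$.

Thus $\varphi$ can be approximated by a real constant plus real simple fractions with poles in $(-\infty,-\sigma)$, with an error $\eta$ for which $\sup_\Pi|w\eta|$ is as small as we please. Since $\Psi/w$ is bounded on $\Pi$, we obtain a function $Z$ of the form (5.1) with

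$$Z-g=\frac{1+\eta\Psi}{\Psi},\qquad|\eta\Psi|\le\tfrac12\ \text{ on }\Pi. \tag{5.2}$$

This proves the case $q=1$.

For $q>1$, split off the first row and column of $g$, and construct $Z_1$ for $g_{11}$ as above. Then

$$\det(Z-g)=(Z_1-g_{11})\det(\tilde Z-\tilde g),\qquad \tilde g=g_{22}+\frac{g_{21}g_{12}}{Z_1-g_{11}}.$$

By (5.2), $\tilde g=o(z)$, and $\tilde g$ has no new poles in $\Pi$.

Let $r$ be the residue of $g$ at $\zeta$. If $r_{11}=0$, then $r_{12}=0$, and $\tilde g$ has the residue $r_{22}$, of the same rank as $r$. If $r_{11}>0$, then by (5.2) $\tilde g$ has at most a simple pole, with residue $r_{22}-r_{21}r_{12}/r_{11}$. This is positive semidefinite, and its rank is smaller by one. Induction applied to $\tilde g$ completes the proof. ∎

From now on we write

$$\lambda=1+s,\qquad s=hz,\qquad\mathcal R_h=\{z:|\lambda|\ge1-\sigma h\}\supset\Pi,\qquad\ell=\frac2\pi\log N,$$

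$$\gamma=2-4\sigma h,\qquad E=\frac{s(s+4\sigma h)}{1+\gamma s},\qquad T=H^TH,\qquad G(z)=\big((1+E)I-T\big)^{-1}.$$

Put $t_k=\sqrt{1-\mu_k^2}$. For fixed $k$, locally uniformly in $z$,

$$h^{-2}(t_k^2+E)\to e_k(z):=z^2+4\sigma z+\tfrac12\pi^2|k|^2\qquad(h\to0).$$

Call $k$ *slow* if $\pi^2|k|^2<6\sigma^2$. Equality cannot occur, because $\pi^2$ is irrational. If $k$ is slow, $e_k$ has exactly one zero in $\Pi$. This zero lies in $(-\sigma,0)$, and $e_k'$ is positive there. The other $e_k$ have no zeros in $\Pi$.

Choose distinct interior points $\xi_1,\dots,\xi_q$ of the square on which the finitely many slow $\phi_k$ are linearly independent, and put $\varphi_k=(\phi_k(\xi_\nu))_{\nu=1}^q$. For each $\nu$, take a black grid point nearest to $\xi_\nu$ and call it a *centre*. Its *cluster* consists of the centre and the next $m_\nu$ black points to its right, where $m_\nu$ does not depend on $h$.

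Let $\Sigma$ be the union of the clusters, and let $P$ be the $|\Sigma|\times q$ matrix whose columns are their indicator vectors. Let $F$ and $G_\Sigma$ be the principal submatrices of $G$ on the centres and on $\Sigma$, and define $R$ by

$$G_\Sigma=PFP^T+R.$$

The entries of $R$ between centres are zero. All constants below may depend on $\sigma$, the $\xi_\nu$ and the $m_\nu$, but not on $h$.

**Lemma 5.2.** (a) *Locally uniformly away from the zeros of the $e_k$, we have $R=O(1)$ and*

$$F(z)-\ell I\to g(z):=g_0+2\sum_k\varphi_k\varphi_k^T\left(\frac1{e_k(z)}-\frac1{e_k(0)}\right),$$

*where $g_0$ is real and symmetric.*

(b) *There are $z_1,s_1>0$ such that, for $z\in\mathcal R_h$ with $|z|\ge z_1$ and $|s|\le s_1$, the matrix $G(z)$ exists and*

$$\|G\|_2=O(h^{-2}),\quad F-\ell I=O(\log|z|),\quad G_\Sigma=O\Big(\log\frac1{|s|}\Big),\quad R=O(1).$$

**Proof.** The matrix $G(0)$ is the black block of $A^{-1}$, the Green function of simple random walk stopped at the boundary. In lattice coordinates,

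$$G_{ij}(0)=\mathbb E_i\,a(X-j)-a(i-j),\qquad a(x)=\tfrac2\pi\log|x|+\text{const}+O(|x|^{-2}),$$

where $X$ is the exit point and $a$ is the potential kernel [11, Theorem 4.4.4 and Proposition 4.6.2]. The rescaled exit distributions converge to harmonic measure. Hence $F(0)-\ell I$ converges and $R(0)$ is bounded.

The substitution $k\mapsto(N,N)-k$ leaves $t_k$ unchanged, and also $\phi_k(i)\phi_k(j)$ for black points $i,j$. So

$$G_{ij}(z)=h^2\sum_{k_1+k_2\le N}\frac{\epsilon_k\phi_k(i)\phi_k(j)}{t_k^2+E}, \tag{5.3}$$

$$G_{ij}(z)-G_{ij}(0)=-h^2\sum_{k_1+k_2\le N}\frac{\epsilon_k\phi_k(i)\phi_k(j)\,E}{t_k^2(t_k^2+E)}, \tag{5.4}$$

where $\epsilon_k=2$ if $k_1+k_2<N$ and $\epsilon_k=1$ otherwise. In this range $t_k\asymp h|k|$. Moving $i$ or $j$ within a cluster changes $\phi_k(i)\phi_k(j)$ by $O(h|k|)$.

On the compact sets in (a), the terms of (5.4) are $O(|k|^{-4})$. Dominated convergence proves (a).

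In (b), choose $z_1$ large and $s_1$ small, so that $\frac12\le|E|/|s|^2\le2$. If $t_k\notin[|s|/2,2|s|]$, then $|t_k^2+E|\ge c(t_k^2+|s|^2)$. These terms contribute to (5.3), to (5.4), and to the variation of (5.4) within clusters at most constant multiples of

$$\sum_{|k|\le N}\frac1{|k|^2+|z|^2},\qquad\sum_k\frac{|z|^2}{|k|^2(|k|^2+|z|^2)},\qquad\sum_k\frac{h|z|^2}{|k|(|k|^2+|z|^2)}.$$

These sums are $O(\log(1/|s|))$, $O(\log|z|)$ and $O(|s|)$, respectively.

Now let $t=t_k\in[|s|/2,2|s|]$. We may assume that $4\sigma h+\gamma t^2\le t$. Then

$$(1+\gamma s)(t^2+E)=s^2+(4\sigma h+\gamma t^2)s+t^2$$

has conjugate roots $s_\pm$ satisfying

$$|s_\pm|=t,\qquad|s_+-s_-|\ge t,\qquad|1+s_\pm|=\sqrt{(1-4\sigma h)(1-t^2)}\le1-2\sigma h-\tfrac12t^2.$$

Each root is at distance at least $\max(\sigma h+t^2/2,\,|t-|s||)$ from $s$, and one of them is at distance at least $t/2$. Consequently

$$|t^2+E|\ge c|s|\big(h+|s|^2+\big|t-|s|\big|\big).$$

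An interval of length $h$ contains $O(|z|)$ of these $t_k$. Indeed, for $k_1\ge k_2$ there are $O(|z|)$ possible values of $k_2$, and in this range

$$\frac{\partial t_k}{\partial k_1}=\frac{\pi h\mu_k\sin\pi hk_1}{2t_k}\ge ch.$$

The case $k_2\ge k_1$ is symmetric. The contribution of these terms to (5.3) and (5.4) is therefore at most a constant multiple of

$$\sum_{0\le j\le|z|+1}\frac{h}{h+|s|^2+jh}=O\big(\log\min(|z|,1/|s|)\big).$$

For the variation within clusters there is an additional factor $O(|s|)$, which makes it bounded. Finally, in both cases $|t_k^2+E|\ge ch^2$, which gives the bound for $\|G\|_2$. ∎

**Theorem 5.1.** *For every positive integer $\sigma$ there are $m_*$ and $h_0>0$ with the following property. For $h\le h_0$ there exist parameters*

$$0<\omega_i\le1,\qquad0<\gamma_i<2,$$

*equal to $\omega_i=1$ and $\gamma_i=2-4\sigma h$ in all but at most $m_*$ rows, such that the red–black MAOR method for the model problem satisfies*

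$$\|\mathscr L_{\Omega,\Gamma}^{\,k}\|_2\le h^{-6}(1-\sigma h)^k,\qquad k=0,1,2,\dots$$

**Proof.** The function $g$ of Lemma 5.2 does not depend on the cluster sizes. It is $O(\log|z|)$ at infinity in $\Pi$, and it satisfies the hypotheses of Lemma 5.1. By the choice of the $\xi_\nu$, the rank of its residue at $\zeta$ is the number of slow $k$ with $e_k(\zeta)=0$.

Let $Z$ be given by Lemma 5.1, and let $m_\nu$ be the value of $m$ in its $\nu$th entry. Number the points of the $\nu$th cluster $0,\dots,m_\nu$, starting at the centre. With the coefficients of that entry, put

$$c_0=-\frac1\ell+\frac{a_0}{\ell^2},\quad p_0=\frac{a_1}\ell;\qquad c_1=\frac1\ell,\quad p_1=\ell;\qquad c_j=\frac{a_j}{\ell^2}\quad(j\ge2).$$

At point $j$ use the parameters

$$\omega_j=\frac{hp_j}{1+c_j},\qquad\gamma_j=\frac1{1+c_j}.$$

Outside $\Sigma$ use 1 and $\gamma$. For small $h$ all parameters lie in the stated ranges, and $m_*=|\Sigma|$ does not depend on $h$.

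Let $\Theta_2$ be the black block of $\Theta$. Then

$$A+sM=\begin{pmatrix}I&0\\0&I+s\Theta_2\end{pmatrix}\begin{pmatrix}\lambda I&-H\\-H^T&\lambda^{-1}\Lambda\end{pmatrix},\qquad\Lambda=\operatorname{diag}\left(\lambda\,\frac{\omega_i+s}{\omega_i+\gamma_is}\right). \tag{5.5}$$

The Schur complement in the second factor is $\lambda^{-1}(\Lambda-T)$. Outside $\Sigma$, the diagonal entries of $I+s\Theta_2$ and $\Lambda$ are $1+\gamma s$ and $1+E$. On $\Sigma$ they are $(z+p_j)/p_j$ and $\lambda(1+v_j)$, where

$$v_j=\frac{c_jz}{z+p_j}.$$

Thus $\Lambda-T$ differs from $G^{-1}$ by the diagonal matrix $V=\operatorname{diag}(\lambda v_j+s-E)$ supported on $\Sigma$. Put

$$W=P^T(I+VR)^{-1}VP.$$

The determinant and inversion formulas for low-rank corrections give

$$\det(\Lambda-T)=\det G^{-1}\,\det(I+VR)\,\det(I+WF), \tag{5.6}$$

$$\|(\Lambda-T)^{-1}\|\le\|G\|+\|G\|^2\,\|V\|\,\|(I+VG_\Sigma)^{-1}\|, \tag{5.7}$$

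$$(I+VG_\Sigma)^{-1}=\big[I-(I+VR)^{-1}VPF(I+WF)^{-1}P^T\big](I+VR)^{-1}. \tag{5.8}$$

We claim that, for small $h$, the matrix $A+sM$ is nonsingular on $\mathcal R_h$, and

$$\|(\Lambda-T)^{-1}\|_2=O(\ell h^{-4})\quad\text{on the circle }|\lambda|=1-\sigma h. \tag{5.9}$$

We divide $\mathcal R_h$ into four parts, using a large constant $z_0$ and a small constant $s_0$.

*Case I: $|z|\ge z_0$ and $|s|\le\ell^{-3}$.* On $\mathcal R_h$ we have $|z+\ell|\ge\ell-\sigma$, so $z/(z+\ell)$ is bounded. Take $z_0\ge z_1$ larger than twice each of the fixed numbers $p_j$, $j\ge2$. Then $V=O(1/\ell)$. In each cluster,

$$\sum_jv_j=-\frac1\ell+\frac{z}{\ell(z+\ell)}+O(\ell^{-2})=-\frac1{z+\ell}+O(\ell^{-2}).$$

By Lemma 5.2(b), $W=-(z+\ell)^{-1}I+O(\ell^{-2})$ and $F=\ell I+O(\log|z|)=O(\ell)$. Hence

$$\frac{z+\ell}{z}\,(I+WF)=I+O\left(\frac{\log|z|}{|z|}+\frac1\ell\right).$$

Fix $z_0$ so that the error has norm at most $1/2$ for small $h$. Then $(I+WF)^{-1}=O(\ell)$, and the claim follows from (5.5)–(5.8).

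*Case II: $|z|\le z_0$.* Locally uniformly away from 0, the points $-p_j$ with $j\ge2$, and the zeros of the $e_k$, we have

$$v_0=-\frac1\ell+\frac{a_0+a_1/z}{\ell^2}+O(\ell^{-3}),\qquad v_1=\frac z{\ell^2}+O(\ell^{-3}).$$

The entries of $V$ are $O(\ell^{-2})$ except at the centres, and $R$ vanishes between centres. So $VRV=O(\ell^{-3})$, and

$$W=-\ell^{-1}I+\ell^{-2}Z+O(\ell^{-3}),\qquad\ell\,(I+WF)\to Z-g. \tag{5.10}$$

Consider

$$\chi_h=\ell^q\det(I+VG_\Sigma)\prod_{\text{clusters}}\ \prod_{j\ne1}(z+p_j)\prod_{k\text{ slow}}\frac{t_k^2+E}{h^2}.$$

The nonzero eigenvalues of $T$ are the $\mu_k^2$ with $k_1+k_2<N$. By (5.5) and (5.6), on a fixed neighbourhood of $\Pi\cap\{|z|\le z_0\}$ the function $\chi_h$ equals $\det(A+sM)$ times a holomorphic function without zeros. In particular, $\chi_h$ is holomorphic there.

By (5.10), $\chi_h$ converges away from finitely many points. The limit is the function $\chi$ of Lemma 5.1 multiplied by a polynomial without zeros in $\Pi$. By the maximum principle, the convergence extends across the exceptional points. The limit has no zeros on $\Pi$. For small $h$, therefore, $\chi_h$ has no zeros on a fixed smaller neighbourhood, and this neighbourhood contains $\mathcal R_h\cap\{|z|\le z_0\}$.

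On this part of the circle in (5.9), $z$ approaches the line $\operatorname{Re}z=-\sigma$, which contains no exceptional point. There $\|G\|_2=O(h^{-2})$, and $(I+WF)^{-1}=O(\ell)$ by (5.10). So (5.9) follows from (5.7) and (5.8).

*Case III: $\ell^{-3}\le|s|\le s_0$.* By Lemma 5.2(b),

$$\|VG_\Sigma\|=O\Big((\ell^{-1}+|s|)\log\frac1{|s|}\Big).$$

Fix $s_0\le s_1$ so that this is at most $1/2$ for small $h$. The claim follows from (5.5) and (5.7).

*Case IV: $|s|\ge s_0$.* The parameters are bounded and $(I-\Gamma C_L)^{-1}=I+\Gamma C_L$. Hence $\|\mathscr L_{\Omega,\Gamma}\|_2=O(1)$, and only bounded $\lambda$ need be considered. Each diagonal entry of $\Lambda$ then tends uniformly to $\lambda$ or to $\lambda^2/(2\lambda-1)$.

For $|\lambda|\ge1$ and $\lambda\ne1$, the segment joining these two numbers misses $[0,1]$. If $\lambda$ is real, both numbers exceed 1 or both are negative. If $\lambda$ is not real, their imaginary parts have the same sign, because

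$$\operatorname{Im}\frac{\lambda^2}{2\lambda-1}=\frac{2(|\lambda|^2-\operatorname{Re}\lambda)}{|2\lambda-1|^2}\operatorname{Im}\lambda.$$

The numerical range of $T$ lies in $[0,1]$. By compactness, $|u^*(\Lambda-T)u|\ge c>0$ for all unit vectors $u$ when $h$ is small. This completes the proof of the claim.

It follows that the spectrum of $\mathscr L_{\Omega,\Gamma}$ lies inside the circle $|\lambda|=1-\sigma h$. On this circle $|z+p_j|\ge|p_j-\sigma|$ and $|1+\gamma s|\ge1-2\sigma h$, so that $(I+s\Theta_2)^{-1}=O(1)$. Also $\|M\|_2=O(\ell/h)$. By (2.1), (5.5) and (5.9),

$$\|(\lambda I-\mathscr L_{\Omega,\Gamma})^{-1}\|_2=O(\ell^2h^{-5})$$

on the circle. This is at most $h^{-6}$ for small $h$, and Cauchy's integral formula for $\mathscr L_{\Omega,\Gamma}^{\,k}$ gives the theorem. ∎

**Remark 5.1.** To reduce every initial error by the factor $h^2$, a red–black MAOR method with real parameters constant on each colour needs at least $(1+o(1))\pi^{-1}N\log N$ sweeps. This includes optimum SOR. The method of Theorem 5.1 needs at most $\lceil8\sigma^{-1}N\log N\rceil$ sweeps. Since $\sigma$ is arbitrary, a stationary point relaxation method with bounded positive parameters attains this reduction in $o(N\log N)$ sweeps.

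## References

[1] S. Albeverio, F. Gesztesy, R. Høegh-Krohn and H. Holden, *Solvable Models in Quantum Mechanics* (Springer, New York, 1988).

[2] A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences* (Academic Press, New York, 1979).

[3] J.H. Drew, C.R. Johnson, D.D. Olesky and P. van den Driessche, Spectrally arbitrary patterns, *Linear Algebra Appl.* **308** (2000) 121–137.

[4] L.W. Ehrlich, An ad hoc SOR method, *J. Comput. Phys.* **44** (1981) 31–45.

[5] M.E. Fisher and A.T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, *Proc. Cambridge Philos. Soc.* **54** (1958) 417–425.

[6] S. Friedland, Inverse eigenvalue problems, *Linear Algebra Appl.* **17** (1977) 15–51.

[7] A. Hadjidimos, A. Psimarni and A.K. Yeyios, On the convergence of the modified accelerated overrelaxation (MAOR) method, *Appl. Numer. Math.* **10** (1992) 115–127.

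[8] E. Ishiwata and Y. Muroya, Improved SOR method with orderings and direct methods, *Japan J. Indust. Appl. Math.* **16** (1999), doi:10.1007/BF03167325.

[9] E. Ishiwata and Y. Muroya, On the optimal relaxation parameters to the improved SOR method with orderings, *Tokyo J. Math.* **25** (2002) 49–62.

[10] K.R. James, Convergence of matrix iterations subject to diagonal dominance, *SIAM J. Numer. Anal.* **10** (1973) 478–484.

[11] G.F. Lawler and V. Limic, *Random Walk: A Modern Introduction* (Cambridge Univ. Press, Cambridge, 2010).

[12] Y. Song, On the convergence of the MAOR method, *J. Comput. Appl. Math.* **79** (1997) 299–317.

[13] R.S. Varga, *Matrix Iterative Analysis* (Prentice-Hall, Englewood Cliffs, NJ, 1962).

[14] S.-H. Wang and E.J. Davison, On the stabilization of decentralized control systems, *IEEE Trans. Automat. Control* **18** (1973) 473–478.

[15] X. Wang, Pole placement by static output feedback, *J. Math. Systems Estim. Control* **2** (1992) 205–218.

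[16] D.C. Youla, J.J. Bongiorno and C.N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, *Automatica* **10** (1974) 159–173.

[17] D.M. Young, *Iterative Solution of Large Linear Systems* (Academic Press, New York, 1971).
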